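# Sequential Execution of Conditional Plans

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a conditional plan is computed from conditional interventional distributions by a formula that never mentions the order of the decisions. We ask in which causal diagrams every plan for which this formula always yields a distribution can be carried out one treatment at a time. Equivalently, we ask when every ignorable treatment assignment is a sequentially randomized experiment. We give a necessary and sufficient condition: the bipartite graph joining each treatment to the tests it cannot affect must have no chordless cycle of length six or more. For deterministic plans, only cycles of length six matter. When the condition holds, an algorithm recovers a schedule for the decisions. When it fails, a plan with $n$ treatments can outperform all schedules by a factor of at most $n!$, and a factor of $(n!)^{1-o(1)}$ occurs. We also characterize the diagrams in which the effects of all these plans are identifiable.

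## 1 Introduction

We study conditional plans in domains described by causal diagrams. A plan chooses values for *treatments* $\mathbf X$ in response to the results of *tests* $\mathbf Z$, and is judged by its effect on *outcomes* $\mathbf Y$. The tests may themselves respond to the treatments.

[Shpitser & Pearl, 2006b] motivate the identification of conditional effects $P_{\mathbf x}(\mathbf y|\mathbf z)$ by expressing the effect of a plan in terms of them. If the plan prescribes $\mathbf x$ with probability $g(\mathbf x|\mathbf z)$, their formula reads

$$P_g(\mathbf y)=\sum_{\mathbf x,\mathbf z}g(\mathbf x|\mathbf z)\,P_{\mathbf x}(\mathbf y|\mathbf z)\,P_{\mathbf x}(\mathbf z).\tag{1}$$

The formula is derived for plans that proceed in stages, but it can be evaluated on any table $g$. The result is usually not a distribution. With a single arc $X\to Z$ between binary variables, the plan $x=z$ has total mass 2 in the model $Z=X$, and mass 0 in the model $Z=1-X$. We call a plan *coherent* if its mass is 1 in every model of the diagram. Must a coherent plan proceed in stages?

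```
(a)  X1 → Z1     X2 → Z2

(b)  X1 → Z1     X2 → Z2     X3 → Z3

(c)  X1 → Z1 ← X2     X2 → Z2 ← X3
     X3 → Z3 ← X4     X4 → Z4 ← X1
```

Figure 1: Three diagrams. All nodes shown are also parents of $Y$.

The answer depends on the diagram. In Fig. 1 (a) every coherent plan is sequential, provided the order may be chosen at random. In Fig. 1 (b) the plan

$$x_1=z_2(1-z_3),\qquad x_2=z_3(1-z_1),\qquad x_3=z_1(1-z_2)\tag{2}$$

is coherent, although no treatment can go first. In Fig. 1 (c), as we will show, every deterministic coherent plan is sequential, but some randomized one is not.

Special cases are known in two fields. For a single course of treatment ordered in time, ignorability amounts to sequential randomization [van der Laan & Robins, 2003]. Ignorable mechanisms for missing data need not be sequential [Gill, van der Laan, & Robins, 1997], [Robins & Gill, 1997]. In physics, coherent plans for separate pairs $X_i\to Z_i$ are called classical processes. The claim about Fig. 1 (a) is due to [Oreshkov, Costa, & Brukner, 2012], and its failure for three pairs to [Baumeler, Feix, & Wolf, 2014]. Plan (2) is the Araújo–Feix/Baumeler–Wolf process [Baumeler & Wolf, 2016]. We know of no earlier criterion for general diagrams.

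In this paper we give complete graphical criteria for both randomized and deterministic plans, and an algorithm that turns a coherent plan into a schedule. We then determine how much value a schedule can lose, up to a factor $1+o(1)$ in the exponent. Finally, we show that coherent plans raise no identification problems beyond those of sequential plans.

## 2 Motivation: Ignorable Treatment Assignment

Suppose a hospital records treatments and test results, but not how the treatments were chosen. A patient $\mathbf u$ has a potential test result $\mathbf Z_{\mathbf x}(\mathbf u)$ for each $\mathbf x$. Following [Rubin, 1978], the analyst assumes that assignment is *ignorable*: the chance of receiving $\mathbf x$ depends only on the results that would then be recorded. This chance therefore has the form $g(\mathbf x|\mathbf Z_{\mathbf x}(\mathbf u))$. Such chances add up to one for every possible patient exactly when $g$ is coherent (Lemma 1). The records then have distribution $g(\mathbf x|\mathbf z)P_{\mathbf x}(\mathbf y,\mathbf z)$, so conditioning on $\mathbf x,\mathbf z$ yields $P_{\mathbf x}(\mathbf y|\mathbf z)$.

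Ignorability is commonly justified by picturing a physician who uses only recorded results as they come in. This picture can be too narrow. A patient who knows which of three symptoms she would have if untreated can follow (2), since she takes at most one drug and it leaves unchanged the two symptoms that prompted it. Her choice is ignorable. Yet a physician who learns $Z_i$ only after settling $X_i$ cannot reproduce it. Our criterion says in which diagrams the usual picture covers every ignorable assignment.

## 3 Notation and Definitions

We use the causal models and acyclic diagrams of [Shpitser & Pearl, 2006b], with bidirected arcs allowed. Capital letters denote variables, small letters their values, and bold letters sets. The sets $\mathbf X,\mathbf Z,\mathbf Y$ are disjoint, and $n=|\mathbf X|\ge1$. Observable variables have finite domains. Each treatment and test has at least two values, including 0 and 1. Ancestors are always taken in $G_{\overline{\mathbf x}}$, the diagram with arrows into $\mathbf X$ removed, and a node is its own ancestor.

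Let $A(Z)$ be the set of treatments that are ancestors of the test $Z$, and let $A(\mathbf K)$ be the union of these sets over $Z\in\mathbf K$. For $\mathbf S\subseteq\mathbf X$ and $X\in\mathbf X$ put

$$O(\mathbf S)=\{Z: A(Z)\subseteq\mathbf S\},\qquad N(X)=\{Z: X\notin A(Z)\}.$$

Thus $O(\mathbf S)$ contains the tests that are available once $\mathbf S$ has been decided, and $O(\mathbf S\setminus X)=O(\mathbf S)\cap N(X)$. We write $\mathbf z^{\mathbf L}$ for the assignment equal to $\mathbf z$ on $\mathbf L$ and to 0 elsewhere.

**Definition 1 (coherence)** *A plan is a conditional distribution $g(\mathbf x|\mathbf z)$. It is coherent in $G$ if $\sum_{\mathbf y}P_g(\mathbf y)=1$ in every model that induces $G$ and has the given domains for $\mathbf X$ and $\mathbf Z$.*

Terms of (1) with $P_{\mathbf x}(\mathbf z)=0$ are read as zero. We write a deterministic plan as a function $g(\mathbf z)$.

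**Definition 2 (schedule)** *A schedule decides the treatments one at a time. Having decided $\mathbf S$, it chooses the next treatment and its value, possibly at random, using its earlier choices and the results of $O(\mathbf S)$. A plan $g$ is sequential if some schedule, run against any fixed results $\mathbf z$, ends in $\mathbf x$ with probability $g(\mathbf x|\mathbf z)$.*

The order may thus depend on the test results. On a patient $\mathbf u$, any run that ends in $\mathbf x$ sees only coordinates of $\mathbf Z_{\mathbf x}(\mathbf u)$. The schedule therefore ends in $\mathbf x$ with probability $g(\mathbf x|\mathbf Z_{\mathbf x}(\mathbf u))$. Hence its effect is (1), and sequential plans are coherent.

**Definition 3 (response)** *A response is a function $f$ from values of $\mathbf X$ to values of $\mathbf Z$ in which the coordinate of each test $Z$ depends only on $A(Z)$.*

Each map $\mathbf x\mapsto\mathbf Z_{\mathbf x}(\mathbf u)$ is a response. Some responses may arise in no model, because one test can screen another off from a treatment. The next lemma shows that this does not matter.

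**Lemma 1** *A plan $g$ is coherent if and only if $\sum_{\mathbf x}g(\mathbf x|f(\mathbf x))=1$ for every response $f$.*

*Proof:* See Appendix. □

A deterministic plan is therefore coherent exactly when $\mathbf x=g(f(\mathbf x))$ always has a unique solution. The following consequence is familiar for separate pairs; compare [Leitherer et al., 2026].

**Lemma 2** *Let $g$ be deterministic and coherent, with $g(\mathbf z)\ne g(\mathbf z')$. Then $\mathbf z$ and $\mathbf z'$ differ at some test $Z$ such that $g(\mathbf z)$ and $g(\mathbf z')$ agree on $A(Z)$.*

*Proof:* Otherwise some response has $f(g(\mathbf z))=\mathbf z$ and $f(g(\mathbf z'))=\mathbf z'$, which gives two solutions. □

## 4 Holes and Plans Without an Order

We first describe the structure that obstructs sequential execution.

**Definition 4 (hole)** *The availability graph $B$ is the undirected bipartite graph joining each treatment $X$ to the tests in $N(X)$. A hole is a chordless cycle of $B$ of length at least six.*

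For the three diagrams of Fig. 1, $B$ is a pair of disjoint edges, a 6-cycle, and an 8-cycle. In general, a hole of length six consists of three treatments and three tests such that $X_i$ is an ancestor of $Z_j$ exactly when $i=j$. Bipartite graphs without holes are called *chordal bipartite*, and can be recognized in polynomial time [Lubiw, 1987].

**Theorem 1** *If $B$ has a hole, some coherent plan is not sequential. If the hole has length six, the plan can be taken deterministic.*

*Proof:* Label the hole $Z_1,X_1,Z_2,\dots,Z_k,X_k$, with indices modulo $k\ge3$. The only tests of the hole in $N(X_i)$ are $Z_i$ and $Z_{i+1}$. Read a bit $b_i$ off each $Z_i$ by any map onto $\{0,1\}$.

Take functions $p_i(b_i,b_{i+1})\ge0$ whose sum $p$ is at most 1. Let $\mathbf e_i$ set $X_i$ to 1 and all other treatments to 0. Let $g$ prescribe $\mathbf e_i$ with probability $p_i$, and $\mathbf 0$ with probability $1-p$. For every response, $f(\mathbf e_i)$ and $f(\mathbf 0)$ agree on $Z_i,Z_{i+1}$. So $g$ is coherent by Lemma 1.

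We will choose the $p_i$ so that

1. $p<1$ for some values of the bits, and
2. any values of any pair $b_i,b_{i+1}$ extend to values with $p=1$.

Suppose a schedule executes such a plan. By the first property, some run of positive probability ends in $\mathbf 0$. Let $X_i$ be the last treatment of the hole decided in this run. Up to that decision, only tests in $N(X_i)$ are seen. By the second property, we can change the other tests of the hole so that $p=1$. The same initial segment of the run still has positive probability, and it sets $X_1,\dots,X_k$ to 0. But $g$ now gives this event probability zero, a contradiction.

To choose the $p_i$, consider the constraints $b_1=b_2,\dots,b_{k-1}=b_k$ and $b_k\ne b_1$. Let $p_i=1/(k-1)$ if the $i$th constraint holds, and $p_i=0$ otherwise. The number of violated constraints is odd, so $p\le1$. Every set of odd size can be the violated set, even with one bit prescribed. Three violations give the first property, and a suitably placed single violation gives the second.

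If $k=3$ we may instead take $p_i=b_i(1-b_{i+1})$. Then $p=0$ when the bits are all equal and $p=1$ otherwise. Both properties hold, and $g$ is deterministic. □

## 5 Sequential Execution of Coherent Plans

We now show that holes are the only obstruction. Our approach is to work backwards, dividing the probability of each prescription among the treatments that could have been decided last. Equations like the following are used for circuits with controlled order in [Wechs et al., 2021].

**Definition 5 (flow)** *A flow for $g$ consists of real functions $w_{\mathbf S}(\mathbf s,\mathbf z)$ for $\mathbf S\subseteq\mathbf X$, and $h_{\mathbf S,X}(\mathbf s,\mathbf z)$ for $X\in\mathbf S$. They depend on $\mathbf z$ only through $O(\mathbf S)$ and $O(\mathbf S\setminus X)$ respectively, and satisfy $w_{\mathbf X}=g$, $w_\emptyset=1$, and*

$$w_{\mathbf S}=\sum_{X\in\mathbf S}h_{\mathbf S,X}\quad(\mathbf S\ne\emptyset),\qquad w_{\mathbf S}=\sum_{X\notin\mathbf S}\sum_x h_{\mathbf S\cup X,X}\quad(\mathbf S\ne\mathbf X).\tag{3}$$

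**Lemma 3** *A plan with a nonnegative flow is sequential.*

*Proof:* Having set $\mathbf S$ to $\mathbf s$, choose $X=x$ next with probability $h_{\mathbf S\cup X,X}/w_{\mathbf S}$, or arbitrarily if $w_{\mathbf S}=0$. These probabilities use only $O(\mathbf S)$, and sum to one by the second equation in (3). By the first equation and induction, the schedule passes through $\mathbf S=\mathbf s$ with probability $w_{\mathbf S}(\mathbf s,\mathbf z)$. □

To obtain nonnegativity we use a standard fact [Fagin, 1983], [Beeri et al., 1983], [Ausiello, D'Atri, & Moscarini, 1986]. If the incidence graph of a finite family of sets is chordal bipartite, the family has an ordering $N_1,\dots,N_k$ in which, for each $j>1$, the set $N_j\cap\bigcup_{i<j}N_i$ lies in a single earlier set. The next lemma is a dual form of the extension theorem of [Vorob'ev, 1962].

**Lemma 4** *Let sets of variables $N_1,\dots,N_k$ be so ordered, and let $h_i$ depend only on $N_i$. If $\sum_i h_i\ge0$, the $h_i$ can be replaced by nonnegative functions of the same variables with the same sum.*

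*Proof:* The case $k=1$ is trivial. Otherwise, let $m$ be the minimum of $h_k$ over the variables found only in $N_k$. It depends only on some earlier $N_l$. Replace $h_k$ by $h_k-m\ge0$, and $h_l$ by $h_l+m$. The sum of the first $k-1$ functions is now the minimum of the original sum over the same variables. It is nonnegative, so induction applies. □

The algorithm is given in Fig. 2. It uses the Möbius expansion

$$w_{\mathbf S}=\sum_{\mathbf K\subseteq O(\mathbf S)}\Delta_{\mathbf K}w_{\mathbf S},\qquad \Delta_{\mathbf K}w_{\mathbf S}(\mathbf s,\mathbf z)=\sum_{\mathbf L\subseteq\mathbf K}(-1)^{|\mathbf K\setminus\mathbf L|}\,w_{\mathbf S}(\mathbf s,\mathbf z^{\mathbf L}),$$

where the term for $\mathbf K$ depends on $\mathbf z$ only through $\mathbf K$.

> function **FLOW**($g$, $G$)
>
> INPUT: a diagram $G$ and a plan $g$ coherent in $G$.
>
> OUTPUT: a flow for $g$, nonnegative if $B$ has no hole.
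>
> 1. let $w_{\mathbf X}=g$, and $w_{\mathbf S}=0$ for all other $\mathbf S$.
> 2. for each nonempty $\mathbf S$, in order of decreasing size, run lines 3–5.
> 3. assign each nonzero $\Delta_{\mathbf K}w_{\mathbf S}$ to some $X\in\mathbf S$ with $\mathbf K\subseteq N(X)$. Let $h_{\mathbf S,X}$ be the sum of the terms assigned to $X$.
> 4. if $B$ has no hole, make the $h_{\mathbf S,X}$ nonnegative by Lemma 4, separately for each $\mathbf s$.
> 5. for each $X\in\mathbf S$, add $\sum_x h_{\mathbf S,X}$ to $w_{\mathbf S\setminus X}$.
> 6. return $w,h$.

Figure 2: An algorithm for decomposing a coherent plan.

**Theorem 2 (soundness)** ***FLOW** returns a flow for every coherent plan. If $B$ has no hole, the flow is nonnegative.*

*Proof:* We maintain the following invariant, for every response $f$:

$$\sum_{\mathbf T\text{ unprocessed}}\ \sum_{\mathbf t}w_{\mathbf T}(\mathbf t,f(\mathbf t))=1.\tag{4}$$

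Here $f(\mathbf t)$ is needed only on $O(\mathbf T)$, where $\mathbf t$ determines it. Initially (4) is Lemma 1.

We check that line 3 is possible when $\mathbf S$ is reached. Let $\mathbf K\subseteq O(\mathbf S)$ lie in no $N(X)$ with $X\in\mathbf S$. Then $A(\mathbf K)=\mathbf S$, and in particular $\mathbf K\ne\emptyset$. Fix $\mathbf s,\mathbf z$. For $\mathbf L\subseteq\mathbf K$, define a response $f^{\mathbf L}$ as follows: a test $Z\in\mathbf L$ takes its value in $\mathbf z$ when $A(Z)$ is set as in $\mathbf s$, and all other results are 0.

Sum (4) over these responses with signs $(-1)^{|\mathbf K\setminus\mathbf L|}$. The right side vanishes. The term for $\mathbf T,\mathbf t$ can depend on whether $Z\in\mathbf L$ only if $A(Z)\subseteq\mathbf T$ and $\mathbf t$ agrees with $\mathbf s$ there. It cancels unless this holds for all $Z\in\mathbf K$. Every proper superset of $\mathbf S$ has been processed, so only the term $\mathbf T=\mathbf S$, $\mathbf t=\mathbf s$ survives. Hence $\Delta_{\mathbf K}w_{\mathbf S}(\mathbf s,\mathbf z)=0$, as required.

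If $B$ has no hole, line 4 is possible as well. The incidence graph of the sets $O(\mathbf S)\cap N(X)$, for $X\in\mathbf S$, is an induced subgraph of $B$. Also $w_{\mathbf S}\ge0$, since it is either $g$ or a sum of terms already made nonnegative.

Line 5 preserves (4), because the tests read by $h_{\mathbf S,X}$ do not respond to $X$. At the end (4) says $w_\emptyset=1$. The equations (3) hold by construction. □

The number of arithmetic operations is polynomial in the size of $G$ and of the table $g$. As an illustration, take Fig. 1 (a) with

$$g(10|\mathbf z)=z_2/2,\qquad g(01|\mathbf z)=z_1/2,\qquad g(00|\mathbf z)=1-(z_1+z_2)/2.$$

Each treatment responds to the test of the other, so no fixed order works. Line 3 may split the last entry into $1-z_2/2$ and $-z_1/2$. Line 4 corrects these to $(1-z_2)/2$ and $(1-z_1)/2$. The resulting schedule withholds one treatment, chosen by a fair coin, and sets the other equal to the test result it then sees.

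**Corollary 1 (hole criterion)** *For any fixed domains, every coherent plan is sequential if and only if $B$ has no hole.*

*Proof:* Combine Theorem 1, Theorem 2 and Lemma 3. □

The treatments on a hole have pairwise incomparable sets $N(X)$. The criterion therefore holds for two parallel courses of treatment of any length, where these sets form two chains. Deterministic plans obey a weaker condition.

**Theorem 3 (deterministic hole criterion)** *For any fixed domains, every deterministic coherent plan is sequential if and only if $B$ has no hole of length six.*

*Proof:* Necessity is in Theorem 1. For sufficiency, suppose $\mathbf S\ne\mathbf X$ has been decided. Let $\Omega$ be the set of all $\mathbf z$ that agree with the results seen on $O(\mathbf S)$. Assume inductively that our decisions agree with $g(\mathbf z)$ throughout $\Omega$. It is enough to find an undecided treatment whose prescription is constant on $\Omega$, since we can decide it next.

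Suppose there is none. For any undecided $X,X'$, possibly equal, some two points of $\Omega$ have prescriptions that differ at both. Indeed, take two points whose prescriptions differ at $X$. If they agree at $X'$, take a third with another prescription at $X'$. It differs at $X$ from one of the first two.

Lemma 2 now gives a test in $N(X)\cap N(X')$ at which two points of $\Omega$ differ. This test is outside $O(\mathbf S)$. So the sets $N(X)\setminus O(\mathbf S)$, for undecided $X$, are nonempty and meet pairwise. Their common intersection is empty by the definition of $O(\mathbf S)$.

Take a minimal subfamily with empty intersection. It has at least three members, and each member misses some test that lies in all the others. Three members and their three tests form a hole of length six, a contradiction. □

Thus in Fig. 1 (c), the plan of Theorem 1 is not even a mixture of deterministic coherent plans.

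## 6 The Price of an Order

We next ask whether holes matter for outcomes. Given a model and a reward $\rho(\mathbf y)\ge0$, the *value* of a plan is $\sum_{\mathbf y}\rho(\mathbf y)P_g(\mathbf y)$.

**Corollary 2** *Assume all treatments and tests are ancestors of $\mathbf Y$. Then sequential plans attain the largest value of any coherent plan, for all models and rewards, if and only if $B$ has no hole.*

*Proof:* Sufficiency follows from Corollary 1. Given a hole, give each of its tests a private fair coin $b_i$. Let each variable outside $\mathbf X$ list the coins, and the values of hole treatments, found among its ancestors. Then $\mathbf Y$ records them all, while tests in $N(X_i)$ reveal no coins but $b_i,b_{i+1}$.

Apply the plan of Theorem 1 to the coins. The argument given there shows that no schedule produces the same joint distribution of coins and hole treatments. Every schedule is a mixture of finitely many deterministic ones, so the outcome distributions of schedules form a polytope that misses $P_g$. A separating linear function, shifted to be nonnegative, is the required reward. □

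The loss has a bound that does not depend on the diagram, the number of tests, or the domains.

**Theorem 4** *In every model, the value of a coherent plan is at most $n!$ times that of the best sequential plan. A ratio of $n!/O(\log n)^n=(n!)^{1-o(1)}$ is attained with $n$ separate pairs $X_i\to Z_i$ and a binary outcome.*

*Proof:* See Appendix. □

Randomization is essential for so large a ratio.

**Theorem 5** *For deterministic coherent plans and $n\ge2$, the ratio is at most $(C\log n)^n$, where $C$ is an absolute constant. It can be as large as $(4/3)^{\lfloor n/3\rfloor}$.*

*Proof:* See Appendix. □

## 7 Connections to Existing Results

For a fixed order of decisions, [Tian, 2008] reduced the identification of plans to that of unconditional effects, and [Shpitser & Sherman, 2018] proved completeness for unrestricted policies. Flows let us treat all orders at once, together with plans that have none. We call a quantity identifiable if it agrees in any two models that induce $G$ and have the same positive observed distribution. Domains now range over all finite sets. Let $\mathbf X^*$ be the set of treatments that are ancestors of $\mathbf Y$.

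**Theorem 6** *The following are equivalent.*

1. *$P_g(\mathbf Y)$ is identifiable for every coherent plan.*
2. *$P_g(\mathbf Y)$ is identifiable for every sequential plan.*
3. *$P_{\mathbf x}(\mathbf Y,N(X))$ is identifiable for every $X\in\mathbf X^*$ and every $\mathbf x$.*

*Proof:* Clearly 1 implies 2. Suppose 3 fails at $X$, so that two observationally equivalent models differ on some $P_{\mathbf x}(\mathbf y,\mathbf o)$, with $\mathbf o$ a value of $N(X)$. If they differ on $P_{\mathbf x}(\mathbf y)$, a constant plan refutes 2.

Otherwise, take a directed path in $G_{\overline{\mathbf x}}$ from $X$ to $\mathbf Y$, of length $\ell$, and attach a new bit to each of its nodes. The first bit is a fair coin. Each later bit copies its predecessor with independent error probability $1/4$. The old mechanisms ignore the bits, so the observed distributions remain equal and positive. Let the plan prescribe $\mathbf x$, decide $X$ last, and set its bit to 1 exactly when the old values of $N(X)$ equal $\mathbf o$. The probability of old outcome $\mathbf y$ with last bit 1 is

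$$\tfrac12(1-2^{-\ell})P_{\mathbf x}(\mathbf y)+2^{-\ell}P_{\mathbf x}(\mathbf y,\mathbf o).$$

This differs between the models, so 2 implies 3.

Assume 3, and let $g$ be coherent. If $\mathbf X^*=\emptyset$, Lemma 1 gives $P_g(\mathbf y)=P(\mathbf y)$. Otherwise take a flow from Theorem 2, possibly with negative entries. Fix $\mathbf y$ and a patient with response $f$. For $\mathbf S\supseteq\mathbf X^*$, the assignment $\mathbf s$ determines the outcome. Let $W(\mathbf S)$ and $H(\mathbf S,X)$ be the sums of $w_{\mathbf S}(\mathbf s,f(\mathbf s))$ and $h_{\mathbf S,X}(\mathbf s,f(\mathbf s))$ over those $\mathbf s$ that yield $\mathbf y$. With $\mathbf S$ ranging over supersets of $\mathbf X^*$, (3) gives

$$\sum_{\mathbf S}W(\mathbf S)=\sum_{\mathbf S}\sum_{X\in\mathbf S}H(\mathbf S,X),\qquad \sum_{\mathbf S\ne\mathbf X}W(\mathbf S)=\sum_{\mathbf S}\sum_{X\in\mathbf S\setminus\mathbf X^*}H(\mathbf S,X).$$

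Subtracting and averaging over patients, we obtain

$$P_g(\mathbf y)=\sum_{\mathbf S\supseteq\mathbf X^*}\ \sum_{X\in\mathbf X^*}\ \sum_{\mathbf s,\mathbf o}h_{\mathbf S,X}(\mathbf s,\mathbf o)\,P_{\mathbf x}(\mathbf y,\mathbf o).$$

Here $\mathbf x$ is any extension of $\mathbf s$, and $\mathbf o$ ranges over values of $O(\mathbf S\setminus X)\subseteq N(X)$. Every term is identifiable by 3. □

Condition 3 can be checked by at most $n$ calls to the **ID** algorithm of [Shpitser & Pearl, 2006a].

Graphical conditions for processes without causal order appear in [Tselentis & Baumeler, 2023]. In our terms, they concern the dependencies inside a plan for separate pairs, whereas ours concern the system being treated. Advantages of such processes with many parties are studied in [Baumeler, Gilani, & Rashid, 2022]. The upper bound in Theorem 4 is closest in spirit to [Holden & Kalai, 2020], where certain relaxed no-signalling strategies for $n$ players are made exact at a cost of $n^{O(n)}$.

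## 8 Conclusions

We have characterized the diagrams in which every coherent plan, and hence every ignorable assignment, can be executed sequentially. The criteria for randomized and deterministic plans differ. We have also bounded the value lost by sequential execution, and shown that the effects of all coherent plans are identifiable as soon as those of all sequential plans are.

Several questions remain open. Corollary 2 does not cover diagrams in which some treatments or tests are not ancestors of the outcome. The bounds in Theorem 5 differ by a logarithm in the base. We have also not treated continuous variables.

## Appendix

*Proof of Lemma 1:* The mass of (1) is the expectation of $\sum_{\mathbf x}g(\mathbf x|\mathbf Z_{\mathbf x}(\mathbf u))$, which proves sufficiency.

For necessity, let $g$ be coherent and let $D$ be the number of values of $\mathbf X$. Define

$$\Lambda(q)=\sum_{\mathbf x,\mathbf z}\big(g(\mathbf x|\mathbf z)-1/D\big)\,q(\mathbf x,\mathbf z).$$

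If $q$ sums to one over $\mathbf z$ for each $\mathbf x$, then $\Lambda(q)=\sum gq-1$. So we must show that $\Lambda$ vanishes on the indicator of $f(\mathbf x)=\mathbf z$.

Let $Q(Z)$ consist of the other treatments and tests that have a directed path to $Z$ with no intermediate node in $\mathbf X\cup\mathbf Z$. Let each variable outside $\mathbf X\cup\mathbf Z$ list the values of its observable parents. Then $P_{\mathbf x}(\mathbf z)$ can be any product $\prod_Z k_Z$ of conditional tables for $Z$ given $Q(Z)$. By coherence, $\Lambda$ vanishes on these products. By linearity in each factor, it still vanishes when each $k_Z$ is any complex function of $Z,Q(Z)$ whose sum over $z$ is constant.

Identify each domain with a cyclic group. A character is a product of factors $e^{2\pi i av/d}$, one for each variable, where $d$ is the size of its domain. It *involves* the variables with $a\ne0$ modulo $d$. We may thus take $k_Z$ to be 1, or any character of $Z,Q(Z)$ that involves $Z$.

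Let $\chi$ involve exactly the tests $\mathbf K$, and only treatments in $A(\mathbf K)$. We claim $\Lambda(\chi)=0$. Let $\mathbf K'$ be the set of tests that are ancestors of $\mathbf K$. For $Z\in\mathbf K$, start with $k_Z$ equal to the $Z$-factor of $\chi$. For $Z\in\mathbf K'\setminus\mathbf K$, start with any nontrivial character of $Z$. Put $k_Z=1$ elsewhere. The quotient $\chi/\prod k_Z$ involves only variables in $(\mathbf K'\setminus\mathbf K)\cup A(\mathbf K)$. Each of them lies in $Q(Z)$ for some $Z\in\mathbf K'$, so its factor can be absorbed into that $k_Z$. This proves the claim.

Finally, the indicator of $f(\mathbf x)=\mathbf z$ is a product over tests. The factor for $Z$ sums to one over $z$, so it is a combination of 1 and characters of $Z,A(Z)$ that involve $Z$. Multiplying out leaves only characters covered by the claim. □

*Proof of Theorem 4:* We begin with the upper bound. Define

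$$v_{\mathbf X}(\mathbf x,\mathbf z)=\sum_{\mathbf y}\rho(\mathbf y)P_{\mathbf x}(\mathbf y,\mathbf z),\qquad v_{\mathbf S}=\max_{X\notin\mathbf S,\ x}\ \sum_{O(\mathbf S\cup X)\setminus O(\mathbf S)}v_{\mathbf S\cup X},$$

where a sum over a set of tests runs over their values. Each $v_{\mathbf S}$ is a nonnegative function of $\mathbf S$ and $O(\mathbf S)$. The schedule that always makes a maximizing choice has value $v^*=\sum_{O(\emptyset)}v_\emptyset$.

Let $g$ be coherent, with marginals $g(\mathbf s|\mathbf z)$. We claim that for $\mathbf S\ne\emptyset$,

$$\sum_{\mathbf T\subseteq\mathbf S}(-1)^{|\mathbf S\setminus\mathbf T|}\,g(\mathbf s|\mathbf z^{O(\mathbf T)})=0.\tag{5}$$

For $\mathbf T\subseteq\mathbf S$, take the response $\mathbf x\mapsto\mathbf z^{O(\mathbf T\cap E(\mathbf x))}$, where $E(\mathbf x)$ is the set on which $\mathbf x$ agrees with $\mathbf s$. Sum the identity of Lemma 1 over these responses with the signs in (5). The term for $\mathbf x$ cancels unless $E(\mathbf x)=\mathbf S$, and what remains is (5).

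For $\mathbf T\subseteq\mathbf S$ put

$$a(\mathbf S,\mathbf T)=\sum_{\mathbf s}\sum_{O(\mathbf S)}g(\mathbf s|\mathbf z^{O(\mathbf T)})\,v_{\mathbf S}(\mathbf s,\mathbf z).$$

Then $a(\emptyset,\emptyset)=v^*$, and $a(\mathbf X,\mathbf X)$ is the value of $g$. If $X\in\mathbf S\setminus\mathbf T$, summing first over $O(\mathbf S)\setminus O(\mathbf S\setminus X)$ and then over $x$ shows that

$$0\le a(\mathbf S,\mathbf T)\le a(\mathbf S\setminus X,\mathbf T).$$

So the average $a_r(\mathbf T)$ of $a(\mathbf S,\mathbf T)$ over sets with $|\mathbf S\setminus\mathbf T|=r$ is nonincreasing in $r$. By (5),

$$n!\,v^*=\sum_{\mathbf S}(n-|\mathbf S|)!\sum_{\mathbf T\subseteq\mathbf S}(-1)^{|\mathbf S\setminus\mathbf T|}a(\mathbf S,\mathbf T)=\sum_{\mathbf T}(n-|\mathbf T|)!\sum_{r=0}^{n-|\mathbf T|}(-1)^r\frac{a_r(\mathbf T)}{r!}.$$

Each inner sum on the right alternates with nonincreasing terms, so it is nonnegative. The term $\mathbf T=\mathbf X$ is the value of $g$. This proves the upper bound.

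For the lower bound, let $n$ be large, $r=\lceil\ln n\rceil$ and $k=\lfloor n/r\rfloor$. We use $kr$ of the pairs and ignore the rest. Treatments take values $1,\dots,k$. Tests take values modulo a prime $p>2^{n(n+1)}$.

To each set $R$ of $r$ indices attach an equation $\sum_{i\in R}z_i=c_R$. We can choose the constants so that at most $n$ equations ever hold together. Indeed, any $n+1$ left sides are linearly dependent, so with independent uniform constants these equations are solvable with probability at most $1/p$. There are at most $2^{n(n+1)}$ such collections.

Given a response $f=(f_i)$, consider the following experiment. Start with all $kr$ treatments undecided. In round $t=1,\dots,k$, list the $r$-sets $R$ of undecided treatments whose equations are satisfied by the values $f_i(t)$. Select at most one listed set, each with probability $1/n$, and give its members the value $t$. If none is selected, give all undecided treatments the value $t$ and stop.

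The probability of selecting $R$ in round $t$ depends only on $f_i(t)$ for $i\in R$. The probability of stopping depends only on $f_i(t)$ for the undecided $i$. In both cases those treatments receive the value $t$. So the probability of ending in $\mathbf x$ has the form $g(\mathbf x|f(\mathbf x))$. Constant responses show that $g$ is a plan, and Lemma 1 shows that it is coherent.

Let the model make all $f_i(t)$ independent and uniform. Let $Y=1$ when each of the $k$ sets $\{i:x_i=t\}$ has $r$ members and satisfies its equation, and let $\rho(y)=y$. Counting ordered partitions, the value of $g$ is at least

$$\frac{(kr)!}{(r!)^k}\,(np)^{-k}.$$

When a schedule gives the value $t$ for the $r$th time, the new test result is uniform and independent of the past. The equation then holds with probability $1/p$. Success requires $k$ such events, so every schedule has value at most $p^{-k}$. Since $(kr)!\ge n!/n^r$, $(r!)^k\le r^n$ and $n^k\le e^n$, the ratio is at least $n!/(n^r(er)^n)=n!/O(\log n)^n$. □

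*Proof of Theorem 5:* We use the spread lemma [Alweiss et al., 2021], [Frankston et al., 2021], in the form given in [Mossel et al., 2022]. There is an absolute constant $C$ for which the following holds, with $\kappa=C\log n$. Let $J$ be a random subset of a finite ground set, of size at most $n$, with $P(T\subseteq J)\le\kappa^{-|T|}$ for all $T$. Then a uniformly random subset of the ground set contains a possible value of $J$ with probability greater than $1/2$. Applying this to a subset and its complement, we see that two possible values of $J$ are disjoint.

Let $g$ be deterministic and coherent, with positive value. Let $\mu(\mathbf z)$ be the distribution proportional to $v_{\mathbf X}(g(\mathbf z),\mathbf z)$. It suffices to find a schedule that ends in $g(\mathbf z)$ with $\mu$-probability at least $\kappa^{-n}$.

Suppose $\mathbf S\ne\mathbf X$ has been decided. Condition $\mu$ on the results seen and on agreement with $g$ so far, continuing arbitrarily if this event is null. Let $J$ be the set of pairs $(X,x)$ that $g(\mathbf z)$ prescribes for undecided $X$. Any two possible values of $J$ intersect. If they are distinct, the test of Lemma 2 lies outside $O(\mathbf S)$, so $A(Z)$ contains an undecided treatment, on which they agree.

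Hence some nonempty partial assignment $T$ has $P(T\subseteq J)>\kappa^{-|T|}$. Make these decisions and repeat. By induction, $m$ remaining treatments are all decided correctly with conditional probability at least $\kappa^{-m}$.

For the lower bound, take $\lfloor n/3\rfloor$ copies of Fig. 1 (b) with a common outcome and independent fair coins as test results. Reward agreement with (2) in all copies, so that this coherent plan has value 1. Given a schedule, score each copy $3/4$ until its first decision. Afterwards, score it by the conditional probability that this decision was correct, given the coins seen in that copy. A first decision is correct with probability at most $3/4$, and each step affects one copy. So the product of the scores is a supermartingale, and the schedule has value at most $(3/4)^{\lfloor n/3\rfloor}$. □
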